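# Tight Immersion in Pack-Based Probabilistic Scaling: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pack-based probabilistic scaling fits a scaled copy of a given shape inside a chance-constrained set. The main theorem of Mirasierra, Mammarella, Dabbene, and Alamo (2025) asserts that one binomial condition makes the resulting set both safe and tight. We show that this theorem is false as stated, even for linear constraints and continuous distributions. For star-shaped sets with well-defined scaling factors, we prove a corrected version from two inclusions of events. The argument recovers the published safety theorem with the same constants. It also identifies, among problems with positive scaling factors, exactly those for which the published condition guarantees tightness for all pack parameters. A second, stronger condition covers linear constraints in any fixed dimension, provided that a tight scaling with a safety margin exists.

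*Keywords*: chance constraints, probabilistic scaling, randomized algorithms, tight immersion

## 1. INTRODUCTION

A chance constraint allows a design to fail with probability at most $\varepsilon$. The designs that meet it form the *chance-constrained set* $\Omega(\varepsilon)$, which is seldom available in closed form. Probabilistic scaling [2, 3] replaces it by a simple shape whose size is chosen from samples. In the pack-based variant [1, 2], which builds on [4], the samples are grouped into packs, and each design may violate a few constraints in each pack.

Two guarantees for this procedure are stated in [1]. Theorem 1 of [1] concerns *safety*: the scaled set lies in $\Omega(\varepsilon)$. Theorem 2, the main result, adds *tightness*: for a given $\tau<1$, the scaled set does not lie in $\Omega(\tau\varepsilon)$. Both arguments set up an auxiliary optimization problem, apply the sampling-and-discarding theorem [5, 6], and transfer the conclusion from packs to single samples. As noted in [1], the scenario step for safety can be replaced by the order-statistics bound of [7].

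Our aim is a simpler proof of the main result. At the printed strength this is impossible, because **Theorem 2 of [1] is false**. We establish the following instead, for star-shaped sets with well-defined scaling factors (Assumption 1).

- One short argument bounds the probability of leaving a chance-constrained set from both sides (Theorem 1). It uses no optimization problem, scenario theorem, tie-breaking rule, or transfer lemma. Its upper bound is Theorem 1 of [1] at full strength.
- For $\tau>0$ and any pack parameters, there is a linear problem on which tightness has probability zero (Property 1).
- The tightness condition of [1] becomes valid when $\tau\varepsilon$ is replaced by a problem-dependent level $u(\tau\varepsilon)\geqslant\tau\varepsilon$. When the scaling factors are positive, the unmodified condition is valid for all pack parameters exactly when the two levels agree (Theorem 2).
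- For lower semicontinuous constraints that admit a tight scaling with a safety margin, a condition on the growth function also suffices (Theorem 3).

The upper bound tests a nested family at a deterministic position near its critical parameter. This device is standard: it underlies tolerance limits [8] and the calibration theorem of Bates et al. [9, Theorem 1]. Theorem 3 uses the double sampling of Vapnik and Chervonenkis [10], in a shifted exponential form related to [11, 12]. We claim no novelty for these techniques, and we prove the versions we need. We know of no earlier correction of [1].

Section 2 fixes the setting, and Section 3 proves the two-sided bound. Section 4 refutes and corrects the tight immersion theorem. Section 5 revisits the numerical example of [1].

*Notation*: We write
$$B(s;L,p)=\sum_{i=0}^{s}\binom Li p^i(1-p)^{L-i}.$$
For $0\leqslant s<L$, this function is continuous and nonincreasing in $p\in[0,1]$, and it vanishes at $p=1$. Throughout, $\varepsilon,\delta,\bar\delta\in(0,1)$ and $\tau\in[0,1)$, and $M\geqslant1$ and $L>s\geqslant0$ are integers.

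## 2. CHANCE-CONSTRAINED SETS AND THEIR APPROXIMATION

Let $\theta\in\Theta\subseteq\mathbb R^n$ be a design, and let $w$ be a random element of $\mathcal W$. The constraint is $g(\theta,w)\leqslant0$, with $g$ measurable in $w$. We put $g=+\infty$ for $\theta\notin\Theta$, which changes none of the safe sets below. We say that $\theta$ *violates* $w$ if $g(\theta,w)>0$, and denote the indicator of this event by $I(\theta,w)$.

**Definition 1** [chance-constrained set]. For $a\in[0,1)$, let
$$V(\theta)=\Pr\{g(\theta,w)>0\},\qquad \Omega(a)=\{\theta: V(\theta)\leqslant a\}.$$

Given a center $\theta_c$ and a shape $\Omega_0$, the candidate approximations are
$$S(t)=\theta_c+t\,\Omega_0\quad(0\leqslant t<\infty),\qquad S(\infty)=\bigcup_{t>0}S(t).$$

**Example 1** [tangent lines, from [1, 2]]. Let $w$ be uniform on the unit circle and $g(\theta,w)=w^\top\theta-1$ on $\mathbb R^2$. Let $S(t)$ be the closed disc of radius $t$ about the origin. A point of norm $\rho>1$ violates an open arc of samples, centered at its own direction and of probability $\arccos(1/\rho)/\pi$. Hence
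$$\Omega(a)=S\bigl(1/\cos(\pi a)\bigr),\qquad 0\leqslant a<1/2. \tag{1}$$

## 3. PACK-BASED PROBABILISTIC SCALING

### 3.1. Preliminary Notions

**Definition 2** [pack scaling factor [1]]. For a pack $\mathbf z=(w_1,\dots,w_L)$, let $\Phi_s(\mathbf z)$ be the set of designs that violate at most $s$ of its entries. Put $\gamma^s(\mathbf z)=0$ if $\theta_c\notin\Phi_s(\mathbf z)$, and otherwise
$$\gamma^s(\mathbf z)=\max\{t\in[0,\infty]: S(t)\subseteq\Phi_s(\mathbf z)\}.$$

The procedure draws $ML$ independent copies of $w$, forms packs $\mathbf z_1,\dots,\mathbf z_M$, and returns $S(\bar\gamma)$, where $\bar\gamma=\min_i\gamma^s(\mathbf z_i)$.

**Assumption 1.** The shape $\Omega_0$ is star-shaped about the origin. The maxima in Definition 2 are attained and are measurable in $\mathbf z$.

The second sentence is automatic for star-shaped $\Omega_0$ if each $g(\cdot,w)$ is lower semicontinuous, as in all our examples. In that case $\Phi_s(\mathbf z)$ is closed, and inclusion can be tested on a countable dense subset of $S(t)$.

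Under Assumption 1 the sets $S(t)$ contain $\theta_c$ and grow with $t$. Thus, for $t>0$,
$$\gamma^s(\mathbf z)\geqslant t\iff S(t)\subseteq\Phi_s(\mathbf z). \tag{2}$$
This equivalence is also assumed, implicitly, in passing from (8) to (9) in [1].

Safety and tightness concern the same event at two different levels. Define
$$E(a)=\{\bar\gamma>0,\ S(\bar\gamma)\not\subseteq\Omega(a)\},\qquad P(a)=\Pr E(a).$$
Safety asks that $P(\varepsilon)\leqslant\delta$, and tightness asks that $P(\tau\varepsilon)\geqslant1-\bar\delta$. The respective conditions proposed in [1] are
$$B(s;L,\varepsilon)^M\leqslant\delta, \tag{3}$$
$$B(s;L,\tau\varepsilon)^M\geqslant1-\bar\delta. \tag{4}$$

**Remark 1.** The theorems of [1] carry the proviso $\bar\gamma>0$. We take it to mean that nothing is asserted when $\bar\gamma=0$. It cannot mean conditioning, since no scaled set is safe when $V(\theta_c)>\varepsilon$. In our counterexamples $\bar\gamma$ is always positive, so the reading does not affect them.

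### 3.2. A Two-Sided Bound

Say that a sample *cuts* a set if some point of the set violates it.

**Definition 3** [cutting level]. Let $U(t)=\Pr\{w\text{ cuts }S(t)\}$. For $a\in[0,1)$, put
$$T(a)=\{t\in(0,\infty):S(t)\not\subseteq\Omega(a)\},\qquad u(a)=\inf_{t\in T(a)}U(t),$$
with $u(a)=1$ if $T(a)$ is empty.

Since $U(t)\geqslant V(\theta)$ for all $\theta\in S(t)$, we have $u(a)\geqslant a$.

**Theorem 1** [two-sided bound]. *Under Assumption 1, for every $a\in[0,1)$,*
$$B(s;L,u(a))^M\leqslant P(a)\leqslant B(s;L,a)^M.$$

**Proof.** If $T(a)$ is empty, then $P(a)=0$ and $u(a)=1$, so both bounds hold. Otherwise, choose $t_1\geqslant t_2\geqslant\cdots$ in $T(a)$ tending to its infimum, and equal to the infimum if it is attained. As the sets $S(t)$ are nested, $U(t_k)\to u(a)$, and $E(a)$ is the increasing union of the events $\{\bar\gamma\geqslant t_k\}$. By (2) and independence,
$$P(a)=\lim_{k}q(t_k)^M,\qquad\text{where } q(t)=\Pr\{S(t)\subseteq\Phi_s(\mathbf z)\}. \tag{5}$$

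For $t\in T(a)$, fix $\theta\in S(t)$ with $V(\theta)>a$. Then
$$\{\text{at most $s$ entries of $\mathbf z$ cut }S(t)\}\subseteq\{S(t)\subseteq\Phi_s(\mathbf z)\}\subseteq\{\theta\text{ violates at most $s$ entries of }\mathbf z\}.$$
The counts in the two outer events are binomial, so
$$B(s;L,U(t))\leqslant q(t)\leqslant B(s;L,V(\theta))\leqslant B(s;L,a).$$
Substituting in (5) gives the result. □

Taking $a=\varepsilon$ gives Theorem 1 of [1].

**Corollary 1** [safety]. *Under Assumption 1, condition (3) implies $P(\varepsilon)\leqslant\delta$.*

**Remark 2.** The upper bound uses only (2) and the inclusion $E(a)\subseteq\bigcup_k\{\bar\gamma\geqslant t_k\}$, which holds for any shape. The corollary therefore holds whenever the implicit hypothesis (2) of [1] does.

## 4. TIGHT IMMERSION

**Definition 4** [tight immersion [1]]. A set $S$ is *$\tau$-tight immersed* in $\Omega(\varepsilon)$ if $S\subseteq\Omega(\varepsilon)$ and $S\not\subseteq\Omega(\tau\varepsilon)$.

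Theorem 2 of [1] asserts that, under (4) and the proviso $\bar\gamma>0$, the set $S(\bar\gamma)$ is $\tau$-tight immersed with probability at least $1-\bar\delta$. The absence of (3) is evidently an oversight, since [1, Section 4.1] imposes both conditions.

The substantial problem is that, by Theorem 1, the left side of (4) is an *upper* bound for $P(\tau\varepsilon)$. Thus (4) is necessary for tightness. The next property shows that, for $\tau>0$, no choice of $(M,L,s)$ is sufficient for all problems.

**Property 1** [counterexample]. *Let $\tau>0$, let $(M,L,s)$ be arbitrary, and let $n\geqslant(s+1)/(\tau\varepsilon)$. There is a problem in $\mathbb R^n$ with one random linear constraint for which Assumption 1 holds, some $S(t)$ is $\tau$-tight immersed, and every draw gives*
$$\bar\gamma>0,\qquad S(\bar\gamma)\subseteq\Omega(\tau\varepsilon).$$

**Proof.** Let $w=(j,\xi)$ be uniform on $\{1,\dots,n\}\times(0,1)$, and put
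$$g(\theta,w)=\theta_j-\xi,\qquad S(t)=\{\theta:\|\theta\|_1\leqslant t\}. \tag{6}$$
Then $V(\theta)=\frac1n\sum_j\min\{1,\max\{\theta_j,0\}\}$, whose maximum on $S(t)$ is $\min\{1,t/n\}$. So $S(t)\subseteq\Omega(a)$ exactly when $t\leqslant na$. In particular, every $t\in(n\tau\varepsilon,n\varepsilon]$ gives tight immersion.

Consider any pack. Its scaling factor is at least its smallest value of $\xi$, and so is positive. Let $\theta$ have ones at the indices $j$ of the first $s+1$ entries, and zeros elsewhere. This point violates those $s+1$ entries and belongs to $S(s+1)$. Hence $\bar\gamma<s+1\leqslant n\tau\varepsilon$. □

**Remark 3.** The proof in [1] passes from a bound
$$\Pr\{\theta\in\Phi_s(\mathbf z)\text{ for all }\theta\in S\}\leqslant p$$
to the bound $\Pr\{\theta\in\Phi_s(\mathbf z)\}\leqslant p$ for individual $\theta\in S$. The latter need not hold for even one $\theta$, because different packs may exclude different points.

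The lower bound of Theorem 1 supplies the correction.

**Theorem 2** [corrected tight immersion]. *Let Assumption 1 hold.*

*(i) If*
$$B(s;L,u(\tau\varepsilon))^M\geqslant1-\bar\delta, \tag{7}$$
*then $P(\tau\varepsilon)\geqslant1-\bar\delta$. If (3) also holds, then with probability at least $1-\delta-\bar\delta$, the factor $\bar\gamma$ is positive and $S(\bar\gamma)$ is $\tau$-tight immersed in $\Omega(\varepsilon)$.*

*(ii) Fix the problem and the level $\tau\varepsilon$. Condition (4) implies $P(\tau\varepsilon)\geqslant1-\bar\delta$ for all $(M,L,s,\bar\delta)$ if and only if $u(\tau\varepsilon)=\tau\varepsilon$.*

**Proof.** (i) The first claim is the lower bound of Theorem 1. The event in the second claim is $E(\tau\varepsilon)\setminus E(\varepsilon)$, and its probability is $P(\tau\varepsilon)-P(\varepsilon)\geqslant1-\bar\delta-\delta$.

(ii) If $u(\tau\varepsilon)=\tau\varepsilon$, then (4) is (7). Otherwise take $M=L=1$, $s=0$, and $\tau\varepsilon<\bar\delta<u(\tau\varepsilon)$, so that (4) holds. Here $q=1-U$, and therefore $P(\tau\varepsilon)=1-u(\tau\varepsilon)<1-\bar\delta$. □

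**Example 2** [a worst direction]. Suppose that some $v\in\Omega_0$ satisfies $g(\theta,w)\leqslant g(\theta_c+tv,w)$ for all $t>0$, $\theta\in S(t)$, and $w$. This happens, for instance, if $\Omega_0$ is a box containing the origin and $g$ is nondecreasing in each coordinate of $\theta$. Then $U(t)=V(\theta_c+tv)$ and $T(a)=\{t:U(t)>a\}$. If $U$ is continuous and takes values on both sides of $\tau\varepsilon$, it follows that $u(\tau\varepsilon)=\tau\varepsilon$. For such problems the conditions (3) and (4) need no change.

**Remark 4.** Problem (6) with $n=1$ has $u(a)=a$ for all $a$. By Theorem 1, its probability of tight immersion is exactly
$$B(s;L,\tau\varepsilon)^M-B(s;L,\varepsilon)^M.$$
Hence (3) cannot be dropped from Theorem 2(i), and the joint confidence $1-\delta-\bar\delta$ cannot be improved.

### 4.1. Design of the Pack Parameters

In Example 1 every sample cuts every disc of radius greater than one. Thus $u(\tau\varepsilon)=1$, and (7) cannot be met. For such problems we give a condition that accounts for the many places at which a pack can fail.

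Let $\Pi(k)$ be the *growth function* of the constraint. It is the largest number, over $w_1,\dots,w_k$, of distinct vectors $(I(\theta,w_1),\dots,I(\theta,w_k))$ obtained as $\theta$ ranges over $\mathbb R^n$. For $m$ joint linear inequalities on $\mathbb R^n$ we have $\Pi(k)\leqslant(mk+1)^n$ (Appendix B).

**Theorem 3** [tight immersion from the growth function]. *Let Assumption 1 hold, and let each $g(\cdot,w)$ be lower semicontinuous on $\mathbb R^n$. Let $b\in(\tau\varepsilon,\varepsilon)$, and suppose that some finite $t>0$ satisfies*
$$S(t)\subseteq\Omega(b),\qquad S(t)\not\subseteq\Omega(\tau\varepsilon). \tag{8}$$
*Then the conclusions of Theorem 2(i) hold with (7) replaced by*
$$\frac{M\,\Pi(2L)}{(1+x)^{s+1}(1-xb)^L}\leqslant\bar\delta\quad\text{for some }x\in(0,1]. \tag{9}$$

**Proof.** Property 2 in Appendix A and (9) give $1-q(t)\leqslant\bar\delta/M$. Since $\bar\gamma\geqslant t$ implies $E(\tau\varepsilon)$, we get $P(\tau\varepsilon)\geqslant q(t)^M\geqslant1-\bar\delta$. The joint claim follows as in Theorem 2. □

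The scale $t$ need not be known. Hypothesis (8) holds for every $b>\tau\varepsilon$ if $t\mapsto\sup_{S(t)}V$ is continuous and takes values on both sides of $\tau\varepsilon$. Some hypothesis of this kind is unavoidable: with $b=\varepsilon$, (8) says only that a tight-immersed scaling exists.

If $\Pi$ grows polynomially, (3) and (9) can always be met together. Take $M=1$ and $s=\lfloor cL\rfloor$ with $b<c<\varepsilon$. For small $x>0$ we have $(1+x)^c(1-xb)>1$, so the left side of (9) tends to zero as $L\to\infty$. The left side of (3) tends to zero by the law of large numbers.

## 5. RESULTS

We return to Example 1 with $\varepsilon=0.05$, $\tau=0.2$, $\delta=0.001$, and $\bar\delta=0.1$. For these values, Table 1 of [1] proposes $(M,L,s)=(43,27,2)$. Both (3) and (4) hold, since
$$B(2;27,0.05)^{43}\approx9.0\cdot10^{-4},\qquad B(2;27,0.01)^{43}=0.9001\ldots$$

Place 100 equally spaced points on the boundary of the disc $\Omega(0.01)$. The arcs that they violate are disjoint and have probability $0.01$ each, so their violation counts $X_1,\dots,X_{100}$ in a pack are multinomial. Multinomial counts satisfy [13, 14]
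$$\Pr\{X_j\leqslant s\text{ for all }j\}\leqslant\prod_j\Pr\{X_j\leqslant s\}.$$
On $E(0.01)$, all 100 points belong to $S(\bar\gamma)$, and hence to every $\Phi_s(\mathbf z_i)$. Therefore
$$P(0.01)\leqslant\bigl(B(2;27,0.01)^{43}\bigr)^{100}<3\cdot10^{-5},$$
whereas Theorem 2 of [1] asserts a probability of at least $0.9$.

Theorem 3 provides valid parameters. Take $b=0.011$, for which (8) follows from (1), together with $x=1$ and $(M,L,s)=(1,2000,59)$. The left side of (9) is at most
$$4001^2\cdot2^{-60}\cdot0.989^{-2000}<0.06.$$
The Chernoff bound $B(s;L,p)\leqslant\exp\bigl(-(Lp-s)^2/(2Lp)\bigr)$, valid for $s\leqslant Lp$, gives $B(59;2000,0.05)\leqslant e^{-8.405}<0.001$. Thus 2000 samples achieve both prescribed confidence levels, compared with the 1161 samples of the tabulated design.

## 6. CONCLUSIONS

The safety theorem of [1] follows by testing one unsafe point, fixed before sampling. The tight immersion theorem is false as stated, because tightness requires many points to pass the test simultaneously. Under Assumption 1, counting the samples that cut the scaled set gives a corrected theorem, which keeps the published conditions whenever $u(\tau\varepsilon)=\tau\varepsilon$. Condition (9) covers further problems, including the motivating example of [1]. We do not claim that its sample sizes are optimal.

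## APPENDIX A

**Property 2.** *Let each $g(\cdot,w)$ be lower semicontinuous, and let $S(t)\subseteq\Omega(b)$ with $b<1$. Then, for $x\in(0,1]$,*
$$(1-q(t))\,(1+x)^{s+1}(1-xb)^L\leqslant\Pi(2L).$$

**Proof.** Let $D$ be a countable dense subset of $S(t)$. For independent packs $\mathbf z=(w_\ell)$ and $\mathbf z'=(w'_\ell)$, put
$$Z=\sup_{\theta\in D}\ \prod_{\ell=1}^L\bigl(1+xI(\theta,w_\ell)\bigr)\bigl(1-xI(\theta,w'_\ell)\bigr)\geqslant0.$$

Suppose that $S(t)\not\subseteq\Phi_s(\mathbf z)$. Since $\Phi_s(\mathbf z)$ is closed, some $\theta\in D$ violates at least $s+1$ entries of $\mathbf z$. Averaging its product over $\mathbf z'$ gives
$$\mathbb E[Z\mid\mathbf z]\geqslant(1+x)^{s+1}(1-xV(\theta))^L\geqslant(1+x)^{s+1}(1-xb)^L.$$
So the left side of the claim is at most $\mathbb EZ$.

Now exchange $w_\ell$ and $w'_\ell$ with probability $1/2$, independently for each $\ell$. This preserves the law of $Z$. Given the $2L$ samples, the points of $D$ produce at most $\Pi(2L)$ indicator vectors, and we bound the supremum by the sum over these vectors. For a fixed vector, the $L$ factors are independent under the exchanges. A factor with indicators $i,i'$ has mean
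$$\tfrac12\bigl[(1+xi)(1-xi')+(1+xi')(1-xi)\bigr]=1-x^2ii'\leqslant1.$$
Hence $\mathbb EZ\leqslant\Pi(2L)$. □

## APPENDIX B

The following count is classical; see [15, 16].

**Property 3.** *If each $g(\cdot,w)$ is a maximum of $m$ affine functions on $\mathbb R^n$, then $\Pi(k)\leqslant(mk+1)^n$.*

**Proof.** For any $n+1$ affine functions $h_i$, there is $\lambda\neq0$ such that $\sum_i\lambda_ih_i$ is a constant $c$. Changing the sign of $\lambda$ if necessary, we may assume that either $c<0$, or $c=0$ and some $\lambda_i>0$. In both cases no $\theta$ satisfies $\{i:h_i(\theta)>0\}=\{i:\lambda_i>0\}$. Thus no $n+1$ affine functions realize all positivity patterns.

Sauer's lemma [15] states that a family of binary vectors of length $K$ that realizes all patterns on no $n+1$ coordinates has at most $\sum_{i\leqslant n}\binom Ki\leqslant(K+1)^n$ members. Apply it to the positivity patterns of the $K=mk$ affine functions belonging to $k$ samples. These patterns determine the indicator vectors. □
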